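\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hD}{\widehat D}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\hdeff}{\widehat d_{\mathrm{eff}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Bayesian Effective Dimension from a Single Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
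\maketitle

\begin{abstract}
Bayesian effective dimension is defined through mutual information, which averages the posterior-to-prior divergence over all data sets. We ask whether one data set is enough to determine it. For Gaussian experiments with an arbitrary log-concave prior, in finite or infinite dimension, the answer is yes: the variance of the posterior-to-prior divergence is at most the Bayes degrees of freedom of the experiment. The constant one is optimal. An exponential form of the inequality gives an interval for the effective dimension that depends only on the observed posterior. In the zero-noise limit these bounds become the optimal varentropy and information-concentration inequalities for log-concave densities. At every positive noise level they replace the ambient dimension by an effective one. We also prove dimension-free concentration of the information density, the realized degrees of freedom and the squared error. The conclusion can fail for a Gaussian prior with a random global scale.
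\end{abstract}

\section{Introduction}

The information that an experiment supplies about a parameter \(\theta\sim\Pi\) can be measured before or after the data \(Y\) are seen. Afterwards it is the divergence \(K=\KL\{\Pi(\cdot\mid Y)\|\Pi\}\). Beforehand it is the mutual information \(I(\theta;Y)=\E K\) \citep{lindley}. The first quantity requires one posterior computation and is a standard output of nested sampling \citep{skilling}. The second requires a further integration over every data set that might have occurred.

\citet{banerjee} defines the effective dimension of an experiment at information level \(n\) as \(\deff(n)=2I(\theta;Y)/\log n\). For Gaussian priors, that paper determines its growth from the spectrum and identifies the logarithmic derivative of the information with ridge degrees of freedom. It also observes that \(\deff(n)\) belongs to the joint law and so cannot be observed directly, and it asks for methods that avoid repeated simulation of the experiment. This suggests a prior question. Does the averaging matter, or do nearly all data sets carry nearly the same information? A useful answer cannot depend on the ambient dimension, which is infinite in the main examples.

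Concentration of the posterior-to-prior divergence is called self-averaging in statistical physics, where it is often assumed; see \citet{reeves}. Fluctuations caused by Gaussian noise can be controlled by the Gaussian Poincar\'e inequality, as in \citet{polyanskiy}. Fluctuations caused by the parameter are harder to control when its coordinates are dependent.

The closest precedent is the concentration of information content discovered by \citet{bobkov}. If \(\theta\) has a log-concave density \(\pi\) on \(\R^d\), with entropy \(h(\theta)\), then
\begin{equation}
\label{eq:classical}
\Var\{\log\pi(\theta)\}\le d,
\qquad
\E e^{s\{-\log\pi(\theta)-h(\theta)\}}\le e^{d\,\omega(s)}\quad(s<1),
\end{equation}
where \(\omega(s)=-s-\log(1-s)\). The variance bound is due to \citet{nguyen} and \citet{wang}, and the exponential bound to \citet{fmw}. Both are optimal. Refinements and extensions appear in \citet{bolley} and \citet{flm}, and \citet{hsieh} remove the dimension under the additional assumption of an exp-concave potential. Applied to the marginal law of the data, \eqref{eq:classical} gives \(\Var K=O(d)\). This says nothing about the relative error when the information is smaller than \(\sqrt d\), and nothing at all in a sequence model.

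We show that the correct replacement for \(d\) is the Bayes degrees of freedom \(D\), the quantity that reduces to ridge degrees of freedom under a Gaussian prior. For every log-concave prior and every linear Gaussian experiment,
\[
\Var K\le D\le 2I(\theta;Y).
\]
The class includes Gaussian, Laplace, Besov and total-variation priors, together with their restrictions to convex sets such as cones of monotone functions. The coordinates may be dependent, and the prior need not be aligned with the forward operator. No isoperimetric constant of the prior enters the argument.

The proof has two steps. The first controls the corrected quantity \(K-\hD/2\), where \(\hD\) is the realized degrees of freedom. It adapts the idea of \citet{fmw} of applying Pr\'ekopa's theorem to a perspective function. Here that idea is applied to the penalty whose proximal map is the posterior mean \citep{gribonval}. The second step removes the correction. We show that \(K\) is exactly the predicted value of the corrected quantity in a larger experiment of random size. This uses the I--MMSE identity \citep{guo} along the flow of posteriors, which is the stochastic localization process of \citet{eldan}; see \citet{elalaoui}.

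\subsection*{Contributions}

Theorem~\ref{thm:main} gives the sharp variance bound and a self-normalized exponential inequality, and it recovers both parts of \eqref{eq:classical} as the noise vanishes. Theorem~\ref{thm:density} shows that the variance of the information density lies between \(D/2\) and \(2D\). As a consequence, the Bayesian model dimensionality of \citet{handley} has mean between \(D\) and \(4D\). Theorem~\ref{thm:tails} gives Bernstein-type bounds for the realized information, degrees of freedom and loss. These yield an interval for \(\deff(n)\) based on one posterior, almost sure consistency, and a bound on sensitivity to the prior.

\subsection*{Organization}

Section~\ref{sec:setting} introduces the realized quantities and reduces the problem to finite dimension. Section~\ref{sec:main} proves the main inequality and its optimality. Section~\ref{sec:other} treats the other complexity measures and the consequences for estimation. Section~\ref{sec:beyond} considers priors that are not log-concave, and Section~\ref{sec:open} lists open problems.

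\subsection*{Notation}

We write \(\|\cdot\|\) for the Euclidean or \(\ell^2\) norm, \(\Id\) for the identity matrix and \(\preceq\) for the positive semidefinite order. Functions of symmetric matrices are defined spectrally. The letters \(c\), \(C\) and \(s_0\) denote positive absolute constants that may change between occurrences. We put
\[
\psi(s)=\omega(s)\quad(0\le s<1),\qquad \psi(s)=s^2/2\quad(s<0).
\]
For \(0\le x\le1\) and \(s<1\) we have \(\omega(sx)\le\psi(s)x^2\) and \(\omega(sx)\le\omega(s)\). For \(|s|\le1/2\) we have \(\psi(s)\le s^2/2+|s|^3\le s^2\).

\section{Gaussian experiments and realized information}
\label{sec:setting}

\subsection{The experiment}

Let \(\theta\sim\Pi\) take values in \(\R^d\) or in \(\ell^2\). For real \(n>0\), observe
\begin{equation}
\label{eq:model}
Y_j=\theta_j+n^{-1/2}\varepsilon_j,\qquad \varepsilon_j\stackrel{\rm ind}{\sim}N(0,1),
\end{equation}
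with \(\varepsilon\) independent of \(\theta\). We call \(\Pi\) log-concave if each finite-dimensional marginal has a log-concave density on the affine hull of its support. This is assumed throughout Sections~\ref{sec:setting}--\ref{sec:other}. It implies that \(\|\theta\|\) has moments of all orders \citep{borell}.

A regression model or linear inverse problem \(A\beta+\sigma n^{-1/2}\varepsilon\) is covered by taking \(\theta=A\beta/\sigma\). Linear maps preserve log-concavity, and the posterior-to-prior density of \(\beta\) depends on \(\beta\) only through \(\theta\). All probabilities refer to the joint law of \((\theta,Y)\).

\begin{definition}[Realized information and degrees of freedom]
The information density, realized information and mutual information are
\[
\imath_n=\log\frac{d\Pi(\cdot\mid Y)}{d\Pi}(\theta),\qquad
K_n=\E(\imath_n\mid Y)=\KL\{\Pi(\cdot\mid Y)\|\Pi\},\qquad
I_n=\E K_n.
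\]
The normalized loss, realized degrees of freedom and Bayes degrees of freedom are
\[
R_n=n\|\theta-\E(\theta\mid Y)\|^2,\qquad
\hD_n=\E(R_n\mid Y)=n\tr\Cov(\theta\mid Y),\qquad
D_n=\E\hD_n.
\]
For \(n\ge3\), put \(\deff(n)=2I_n/\log n\) and \(\hdeff(n)=2K_n/\log n\).
\end{definition}

The statistic \(\hD_n\) is the divergence of the posterior mean as a function of the data. It is also the effective number of parameters \(p_D\) of \citet{spiegelhalter}.

\subsection{Reduction to finite dimension}

\begin{lemma}[Truncation]
\label{lem:truncation}
Let \(\theta\) take values in \(\ell^2\), and use a superscript \((d)\) for the experiment consisting of the first \(d\) coordinates. As \(d\to\infty\), the variables \(\imath_n^{(d)},K_n^{(d)},R_n^{(d)},\hD_n^{(d)}\) converge to \(\imath_n,K_n,R_n,\hD_n\) in \(L^q\) for every finite \(q\).
\end{lemma}

\begin{proof}
Let \(\theta'\sim\Pi\) be independent of \((\theta,\varepsilon)\), put \(\delta=\sqrt n(\theta'-\theta)\), and for \(d\le\infty\) define
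\[
\rho_d=\exp\sum_{j\le d}\bigl(\delta_j\varepsilon_j-\delta_j^2/2\bigr).
\]
Bayes' formula gives \(\exp(-\imath_n^{(d)})=\E(\rho_d\mid\theta,\varepsilon)\). We have \(\rho_d\to\rho_\infty>0\) almost surely, and all these variables have mean one. The convergence therefore holds in \(L^1\), and \(\imath_n^{(d)}\to\imath_n\) in probability. The identity \(\E\exp(-\imath_n^{(d)})=1\) bounds all moments of the negative parts, uniformly in \(d\). Jensen's inequality \(\imath_n^{(d)}\le-\E(\log\rho_d\mid\theta,\varepsilon)\) does the same for the positive parts. Hence the convergence holds in every \(L^q\).

Martingale convergence gives \(\E(\theta\mid Y_1,\ldots,Y_d)\to\E(\theta\mid Y)\) in every \(L^q(\ell^2)\), so \(R_n^{(d)}\to R_n\) in every \(L^q\). Conditioning on \(Y_1,\ldots,Y_d\) and using martingale convergence again gives the other two limits.
\end{proof}

Variance bounds thus pass from \(\R^d\) to \(\ell^2\). Upper bounds on exponential moments do so by Fatou's lemma.

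\subsection{Relation to ridge degrees of freedom}

The I--MMSE identity \citep{guo}, extended to \(\ell^2\) by Lemma~\ref{lem:truncation}, states that \(2I_n=\int_0^nD_u\,du/u\). The Bayes risk \(D_u/u\) is nonincreasing in \(u\) and is at most the risk of the best linear estimator. If \((a_j)\) are the eigenvalues of \(\Cov(\theta)\), it follows that
\begin{equation}
\label{eq:df-bounds}
D_n\le2I_n,\qquad D_n\le\sum_j b_j,\quad\text{where } b_j=\frac{na_j}{1+na_j}.
\end{equation}
The last sum is the ridge degrees of freedom. For a Gaussian prior it equals \(D_n\), and direct calculation gives \(K_n-I_n=\frac12\sum_jb_j(\zeta_j^2-1)\) with independent standard normal \(\zeta_j\). A general log-concave prior admits no such decomposition into independent terms.

\section{Fluctuations of realized information}
\label{sec:main}

We work in \(\R^d\). Put \(X=\sqrt n\,\theta\) and \(Z=\sqrt n\,Y=X+\varepsilon\), and define
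\[
V(z)=-\log\E e^{-\|z-X\|^2/2},\qquad m(z)=\E(X\mid Z=z),\qquad S(z)=\Cov(X\mid Z=z).
\]
Then \(Z\) has density \((2\pi)^{-d/2}e^{-V}\), and differentiation gives
\[
\nabla V=z-m,\qquad \nabla m=S,\qquad \nabla^2V=\Id-S.
\]
We use the theorem of \citet{prekopa} that integrating a log-concave function over some of its variables leaves a log-concave function. It shows that \(V\) is convex, so
\[
0\preceq S\preceq\Id.
\]
Write \(S_n=S(Z)\), so that \(\hD_n=\tr S_n\), and put \(T_n=\E\tr S_n^2\le D_n\). Since \(\imath_n=V(Z)-\|Z-X\|^2/2\), conditioning on \(Z\) gives
\begin{equation}
\label{eq:K-formula}
K_n=\Phi(Z)-\tfrac12\hD_n,\qquad\text{where }\Phi=V-\tfrac12\|\nabla V\|^2.
\end{equation}
In particular \(0\le\Phi\le V\). The corrected information is
\[
G_n=K_n-\tfrac12\hD_n=\Phi(Z)-\tr S_n,\qquad \overline G_n=G_n-\E G_n.
\]

\subsection{A convexity inequality for the corrected information}

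\begin{lemma}[Corrected information]
\label{lem:corrected}
We have \(\Var G_n\le T_n\), and for every \(s<1\),
\[
\E\exp\{s\overline G_n-\tr\omega(sS_n)\}\le1.
\]
\end{lemma}

\begin{proof}
For \(s<1\), the map \(z\mapsto w=z-sm(z)\) has symmetric Jacobian \(\Id-sS\succeq\min(1,1-s)\Id\). It is the gradient of a smooth strongly convex function, and hence a diffeomorphism of \(\R^d\). Its inverse \(z=z(s,w)\) is jointly smooth, with
\[
\nabla_wz=(\Id-sS)^{-1},\qquad \partial_sz=(\Id-sS)^{-1}m.
\]

We claim that \(F(s,w)=V(z)-s\Phi(z)\) is convex on \((-\infty,1)\times\R^d\). Since \(\nabla\Phi=S\nabla V\), the \(z\)-gradient of \(V-s\Phi\) is \((\Id-sS)\nabla V\). Thus
\[
\nabla_wF=\nabla V,\qquad \partial_sF=\langle\nabla V,m\rangle-\Phi,
\]
with the right sides evaluated at \(z(s,w)\). The \(z\)-gradient of the last expression is
\[
(\Id-S)m+S\nabla V-S\nabla V=(\Id-S)m.
\]
Let \(M=(\Id-S)(\Id-sS)^{-1}\). This is a product of commuting positive semidefinite matrices, so \(M\succeq0\). A second differentiation gives
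\[
\nabla_w^2F=M,\qquad \nabla_w\partial_sF=Mm,\qquad \partial_s^2F=m^\top Mm.
\]
The Hessian of \(F\) in the direction \((a,v)\) is therefore \((v+am)^\top M(v+am)\ge0\), which proves the claim.

By Pr\'ekopa's theorem, \(Q(s)=(2\pi)^{-d/2}\int e^{-F(s,w)}\,dw\) is log-concave. Changing variables back to \(z\),
\[
Q(s)=\E\bigl[e^{s\Phi(Z)}\det(\Id-sS_n)\bigr]=\E\exp\{sG_n-\tr\omega(sS_n)\}.
\]
An integrable log-concave function decays exponentially, so \(\int e^{-aV}<\infty\) for every \(a>0\). Together with \(0\le\Phi\le V\), this shows that \(Q\) is finite on \((-\infty,1)\) and can be differentiated under the expectation. We obtain
\[
Q(0)=1,\qquad(\log Q)'(0)=\E G_n,\qquad(\log Q)''(0)=\Var G_n-T_n.
\]
Concavity gives \((\log Q)''(0)\le0\) and \(\log Q(s)\le s\E G_n\), which are the two assertions.
\end{proof}

The lemma does not yet control \(K_n\), because nothing is known so far about the fluctuations of \(\hD_n\). The correction is not negligible: under polynomial spectral decay it has the same order as \(K_n\).

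\subsection{A representation through larger experiments}

Couple all information levels by setting \(y_u=u\theta+B_u\), where \(B\) is a standard Brownian motion independent of \(\theta\). The data at level \(u\) are \(y_u/u\), and they are sufficient for \(\F_u=\sigma(y_r:r\le u)\). Write \(\Pi_u\), \(\mu_u\) and \(\Sigma_u\) for the posterior given \(\F_u\), its mean and its covariance. Thus \(S_u=u\Sigma_u\).

For any prior on \(\R^d\) with finite moments of all orders,
\begin{equation}
\label{eq:immse}
\frac{d}{du}I_u=\frac12\E\tr\Sigma_u,\qquad \frac{d}{du}\E\tr\Sigma_u=-\E\tr\Sigma_u^2.
\end{equation}
The first identity is from \citet{guo}. For the second, see \citet{payaro} or \citet[equation~(10)]{klartag}.

\begin{lemma}[Forward representation]
\label{lem:forward}
Let \(U\) be independent of \((\theta,B)\), with density \(n/u^2\) on \((n,\infty)\). Then
\[
K_n=\E(G_U\mid\F_n),\qquad \hD_n=\E(\tr S_U^2\mid\F_n).
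\]
\end{lemma}

\begin{proof}
Given \(\F_n\), the increments \(y_u-y_n\) form an experiment of the same kind with prior \(\Pi_n\). Put \(k(u)=\E(K_u\mid\F_n)\) for \(u\ge n\). The factorization \(d\Pi_u/d\Pi=(d\Pi_u/d\Pi_n)(d\Pi_n/d\Pi)\) shows that \(k(u)-K_n\) is the mutual information of this new experiment. By \eqref{eq:immse},
\[
k'(u)=\tfrac12\E(\tr\Sigma_u\mid\F_n)\le\frac d{2u}.
\]
Hence \(\E(G_u\mid\F_n)=k(u)-uk'(u)\) and \(k(u)/u\to0\). Also \(\E|G_u|\le I_u+d/2=O(\log u)\), so \(G_U\) is integrable. It follows that
\[
\E(G_U\mid\F_n)=\int_n^\infty\{k(u)-uk'(u)\}\frac{n\,du}{u^2}
=n\Bigl[-\frac{k(u)}u\Bigr]_n^\infty=K_n.
\]
The second identity in \eqref{eq:immse}, applied to \(\Pi_n\), and the bound \(\tr\Sigma_u\le d/u\) give
\[
\E(\tr S_U^2\mid\F_n)=n\int_n^\infty\E(\tr\Sigma_u^2\mid\F_n)\,du=n\tr\Sigma_n=\hD_n.\qedhere
\]
\end{proof}

The noise variance \(1/U\) of the larger experiment is uniform on \((0,1/n)\). The same averaging converts \(G\) into \(K\) and \(\tr S^2\) into \(\tr S\). These are the two sides of Lemma~\ref{lem:corrected}, so no constant is lost.

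\subsection{The main inequality}

\begin{theorem}[Concentration of realized information]
\label{thm:main}
For every log-concave prior on \(\R^d\) or \(\ell^2\) and every \(n>0\),
\begin{equation}
\label{eq:main-var}
\Var K_n\le D_n.
\end{equation}
For every \(s<1\),
\begin{equation}
\label{eq:main-exp}
\E\exp\{s(K_n-I_n)-\psi(s)\hD_n\}\le1.
\end{equation}
On \(\R^d\) we also have \(\E e^{s(K_n-I_n)}\le e^{d\,\omega(s)}\) for \(s<1\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:truncation} we may work in \(\R^d\). Let \(\overline G_U\) denote the centered process \(\overline G_u\) evaluated at \(u=U\). Lemma~\ref{lem:forward} and its expectation give \(K_n-I_n=\E(\overline G_U\mid\F_n)\). By Jensen's inequality, Lemma~\ref{lem:corrected} and Lemma~\ref{lem:forward},
\[
\Var K_n\le\E\overline G_U^{\,2}\le\E\tr S_U^2=D_n.
\]
The exponent in \eqref{eq:main-exp} equals \(\E\{s\overline G_U-\psi(s)\tr S_U^2\mid\F_n\}\), and \(\psi(s)\tr S_U^2\ge\tr\omega(sS_U)\). Jensen's inequality bounds the left side of \eqref{eq:main-exp} by
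\[
\E\exp\{s\overline G_U-\tr\omega(sS_U)\}.
\]
This is at most one, by Lemma~\ref{lem:corrected} applied at each value of \(U\). The last assertion follows in the same way from \(\tr\omega(sS_U)\le d\,\omega(s)\).
\end{proof}

\subsection{The zero-noise limit and optimality}

\begin{proposition}[Zero-noise limit]
\label{prop:limit}
Let \(\Pi\) have a log-concave density \(\pi\) on \(\R^d\). As \(n\to\infty\), \(D_n\to d\) and
\[
K_n-\frac d2\log\frac n{2\pi e}\longrightarrow-\log\pi(\theta)
\]
almost surely and in \(L^2\). Consequently Theorem~\ref{thm:main} implies both inequalities in \eqref{eq:classical}. For independent exponential coordinates, \(\Var(K_n)/D_n\to1\). The constant in \eqref{eq:main-var} is therefore optimal in every dimension, and so is \(\psi(s)\) for each \(0<s<1\).
\end{proposition}

\begin{proof}
Let \(\varphi\) be the standard normal density on \(\R^d\). The density of \(Y\) is \(p_n(y)=\int\pi(y-v/\sqrt n)\varphi(v)\,dv\), and
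\[
K_n=\frac d2\log\frac n{2\pi}-\frac12\E(\|\varepsilon\|^2\mid Y)-\log p_n(Y).
\]
Given \(Y\), the noise has density \(\pi(Y-v/\sqrt n)\varphi(v)/p_n(Y)\). The prior density is bounded. Almost surely it is positive and continuous at \(\theta\), and \(Y\to\theta\). By dominated convergence,
\[
p_n(Y)\to\pi(\theta),\qquad \E(\|\varepsilon\|^2\mid Y)\to d,\qquad \hD_n=\tr\Cov(\varepsilon\mid Y)\to d.
\]
This proves the almost sure limit, and \(D_n\to d\) because \(\hD_n\le d\).

By Theorem~\ref{thm:main}, \(K_n-I_n\) is bounded in \(L^4\). The almost sure limit then forces the constants \(I_n-\frac d2\log n\) to remain bounded as \(n\to\infty\), and convergence in \(L^2\) follows. Thus \(K_n-I_n\to-\log\pi(\theta)-h(\theta)\), and \eqref{eq:classical} follows by Fatou's lemma.

For independent standard exponential coordinates, \(-\log\pi(\theta)\) has the gamma law with shape \(d\), so both parts of \eqref{eq:classical} are equalities. Hence \(\Var K_n\to d\). If \eqref{eq:main-exp} held with a constant \(b\ge0\) in place of \(\psi(s)\), then \(\hD_n\le d\) and Fatou's lemma would give \(\omega(s)\le b\).
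\end{proof}

\section{Other complexity measures and estimation}
\label{sec:other}

\subsection{The information density}

\citet{handley} measure dimension by the posterior fluctuation of the information density, \(d_{\rm HL}=2\Var(\imath_n\mid Y)\). The next result shows that, for log-concave priors, its mean is determined up to a factor of four by the growth rate of mutual information.

\begin{theorem}[Variance of the information density]
\label{thm:density}
For every log-concave prior and every \(n>0\),
\[
\tfrac12D_n\le\E\Var(\imath_n\mid Y)\le\Var\imath_n\le2D_n.
\]
In particular, \(D_n\le\E d_{\rm HL}\le4D_n\).
\end{theorem}

\begin{proof}
We may work in \(\R^d\). Put \(\eta=X-m(Z)\), so that \(R_n=\|\eta\|^2\) and \(\nabla V(Z)=\varepsilon+\eta\). Define \(g_n=\langle\varepsilon,\eta\rangle+\hD_n\). Then \(\E(g_n\mid Z)=0\), and \eqref{eq:K-formula} gives
\begin{equation}
\label{eq:density-decomp}
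\imath_n=G_n+g_n+\tfrac12R_n.
\end{equation}
For fixed \(X\), the field \(\eta\) is a Lipschitz function of \(\varepsilon\) with Jacobian \(-S_n\), and \(\nabla_\varepsilon\imath_n=\eta\). For a Lipschitz field \(f\) and a smooth function \(\chi\) of polynomial growth together with its gradient, Gaussian integration by parts gives
\[
\E[\chi\{\langle\varepsilon,f\rangle-\operatorname{div}f\}]=\E\langle\nabla\chi,f\rangle,\qquad
\E\{\langle\varepsilon,f\rangle-\operatorname{div}f\}^2=\E\|f\|^2+\E\tr\{(\nabla f)^2\};
\]
see \citet{stein} and \citet{bellec}. Therefore
\[
\E(\imath_ng_n)=D_n,\qquad \E g_n^2=D_n+T_n\le2D_n.
\]
Since \(\E(K_ng_n)=0\), the Cauchy--Schwarz inequality gives \(D_n^2\le2D_n\E(\imath_n-K_n)^2\). This is the lower bound.

For the upper bound, \(G_u\) and \(g_u\) are uncorrelated, so \eqref{eq:density-decomp} and Lemma~\ref{lem:corrected} give
\begin{equation}
\label{eq:density-step}
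\Var(\imath_u-\tfrac12R_u)\le D_u+2T_u.
\end{equation}
Under the Brownian coupling,
\[
\imath_u=\langle\theta,y_u\rangle-\tfrac u2\|\theta\|^2-\log\int e^{\langle x,y_u\rangle-u\|x\|^2/2}\,\Pi(dx).
\]
It\^o's formula, in the filtration generated by \(\theta\) and \(B\), gives
\begin{equation}
\label{eq:ito}
d\imath_u=\langle\theta-\mu_u,dB_u\rangle+\tfrac12\|\theta-\mu_u\|^2\,du,\qquad \imath_0=0.
\end{equation}
All moments of \(\|\theta-\mu_u\|\) are bounded in \(u\). Applying It\^o's formula to \((\imath_u-I_u)^2\) and taking expectations, we find that \(v(u)=\Var\imath_u\) satisfies
\[
uv'(u)=D_u+\Cov(\imath_u,R_u).
\]
The left side of \eqref{eq:density-step} is at least \(v(u)-\Cov(\imath_u,R_u)\). Hence \(v(u)-uv'(u)\le2T_u\).

Finally, \(\E\|\theta-\mu_u\|^4\le16\,\E\|\theta-y_u/u\|^4=O(u^{-2})\) for fixed \(d\). By \eqref{eq:ito}, \(v(u)=O(\log^2u)\), so \(v(u)/u\to0\). Integrating as in Lemma~\ref{lem:forward},
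\[
v(n)=\int_n^\infty\{v(u)-uv'(u)\}\frac{n\,du}{u^2}\le2\,\E\tr S_U^2=2D_n.\qedhere
\]
\end{proof}

In the setting of Proposition~\ref{prop:limit}, \(\imath_n-K_n=-\frac12\{\|\varepsilon\|^2-\E(\|\varepsilon\|^2\mid Y)\}\) has variance tending to \(d/2\). Thus \(\Var(\imath_n)/D_n\) tends to \(1/2\) for a uniform prior on a convex body and to \(3/2\) for exponential coordinates. The lower bound in Theorem~\ref{thm:density} is therefore optimal.

\subsection{Realized degrees of freedom and loss}

Since \(K_n\) and \(K_n-\hD_n/2\) both concentrate, so does \(\hD_n\). This resembles the concentration of intrinsic volumes for convex cones and bodies \citep{amelunxen,lotz}, which concerns the degrees of freedom of a metric projection instead of a posterior mean.

\begin{theorem}[Dimension-free tail bounds]
\label{thm:tails}
For every log-concave prior and every \(n>0\), we have \(\Var\hD_n\le16D_n\) and \(\Var R_n\le20D_n\). If \(\Delta\) is any of
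\[
K_n-I_n,\qquad \imath_n-I_n,\qquad \hD_n-D_n,\qquad R_n-D_n,
\]
then \(\E e^{s\Delta}\le e^{Cs^2D_n}\) for \(|s|\le s_0\). Consequently, for every \(x>0\),
\[
\Pr\bigl\{|\Delta|>C(\sqrt{D_nx}+x)\bigr\}\le2e^{-x}.
\]
\end{theorem}

\begin{proof}
We work in \(\R^d\) and omit the index \(n\). The identity
\begin{equation}
\label{eq:df-difference}
\hD-D=2(K-I)-2\overline G
\end{equation}
bounds the standard deviation of \(\hD\) by \(2\sqrt D+2\sqrt T\le4\sqrt D\).

Fix \(z\), and let \(\Lambda(r)=\log\E(e^{rR}\mid Z=z)\) for \(r<1/2\). The posterior of \(X\) tilted by \(e^{rR}\) is \((1-2r)\)-strongly log-concave on its affine hull. The inequality of \citet{brascamp} states that \(\Var f\le\alpha^{-1}\E\|\nabla f\|^2\) under an \(\alpha\)-strongly log-concave law. Taking \(f(x)=\|x-m(z)\|^2\) gives
\[
\Lambda''(r)\le\frac{4\Lambda'(r)}{1-2r}.
\]
At \(r=0\) this reads \(\Var(R\mid Z)\le4\hD\), so \(\Var R\le4D+16D\). It also shows that \((1-2r)^2\Lambda'(r)\) is nonincreasing. Integrating from zero in either direction,
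\begin{equation}
\label{eq:loss-mgf}
\Lambda(r)\le\frac{r\hD}{1-2r}\le(r+4r^2)\hD,\qquad |r|\le\tfrac14.
\end{equation}

Call \(\Delta\) \emph{controlled} if \(\E\exp(s\Delta-cs^2\hD)\le1\) for \(|s|\le s_0\), with absolute constants. By the Cauchy--Schwarz inequality, fixed linear combinations of controlled variables are controlled. Theorem~\ref{thm:main}, Lemma~\ref{lem:corrected} and \eqref{eq:loss-mgf} show that \(K-I\), \(\overline G\) and \(R-\hD\) are controlled. By \eqref{eq:df-difference}, so are \(\hD-D\) and \(R-D\).

Next consider \(g\). For fixed \(X\) and \(s>-1\), the map \(\varepsilon\mapsto\varepsilon-s\eta\) is a diffeomorphism with Jacobian \(\Id+sS\). Changing variables in the Gaussian integral gives
\[
\E\exp\{sg-\tfrac12s^2R-\tr\omega(-sS)\}=1.
\]
Thus \(\E\exp\{sg-s^2(R+\hD)\}\le1\) for \(|s|\le1/2\). For \(|s|\le1/4\), the Cauchy--Schwarz inequality and \eqref{eq:loss-mgf} yield
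\[
\E e^{sg-6s^2\hD}\le\bigl(\E e^{2sg-4s^2(R+\hD)}\bigr)^{1/2}\bigl(\E e^{4s^2R-8s^2\hD}\bigr)^{1/2}\le1.
\]
So \(g\) is controlled, and hence so is \(\imath-I=(K-I)+g+\frac12(R-\hD)\).

It remains to replace \(\hD\) by \(D\). Control of \(\hD-D\) can be written as
\[
\E\exp\{(s-cs^2)(\hD-D)\}\le e^{cs^2D}.
\]
Every \(r\) close enough to zero equals \(s-cs^2\) for some \(|s|\le2|r|\). Hence \(\E e^{r(\hD-D)}\le e^{4cr^2D}\), and in particular \(\E e^{r\hD}\le e^{2rD}\) for small \(r\ge0\). For any controlled \(\Delta\) and small \(|s|\),
\[
\E e^{s\Delta}\le\bigl(\E e^{2s\Delta-4cs^2\hD}\bigr)^{1/2}\bigl(\E e^{4cs^2\hD}\bigr)^{1/2}\le e^{4cs^2D}.
\]
Markov's inequality with \(|s|=\min\{s_0,\sqrt{x/D}\}\) gives the tail bound.
\end{proof}

\subsection{Effective dimension from one posterior}

\begin{corollary}[An interval for the effective dimension]
\label{cor:interval}
For every log-concave prior, \(n\ge3\) and \(x>0\), with probability at least \(1-4e^{-x}\),
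\[
|\hdeff(n)-\deff(n)|\le\frac2{\log n}\Bigl(\sqrt{2\hD_nx}+Cx\Bigr).
\]
\end{corollary}

\begin{proof}
If \(D_n=0\), the prior is a point mass and there is nothing to prove. Otherwise put \(s=\min\{\sqrt{2x/D_n},1/2\}\). Apply Markov's inequality to \eqref{eq:main-exp} at \(\pm s\), and apply Theorem~\ref{thm:tails} to \(\hD_n\). With probability at least \(1-4e^{-x}\),
\[
|K_n-I_n|\le\frac xs+\Bigl(\frac s2+s^2\Bigr)\hD_n,\qquad |\hD_n-D_n|\le C(\sqrt{D_nx}+x).
\]
On this event \(s|\hD_n-D_n|\le Cx\). Also \(s^2D_n\le2x\) and \(x/s+sD_n/2\le\sqrt{2D_nx}+2x\). Hence \(|K_n-I_n|\le\sqrt{2D_nx}+Cx\). Treating \(D_n\ge x\) and \(D_n<x\) separately shows that \(|\hD_n^{1/2}-D_n^{1/2}|\le C\sqrt x\) on the same event, which completes the proof.
\end{proof}

Both the center and the width of this interval are functionals of the observed posterior. No further data sets have to be simulated.

\begin{corollary}[Consistency]
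\label{cor:consistency}
For every log-concave prior other than a point mass,
\[
\E\Bigl\{\frac{\hdeff(n)}{\deff(n)}-1\Bigr\}^2\le\frac{D_n}{I_n^2}\le\frac4{\deff(n)\log n}.
\]
Moreover, \(\hdeff(n)/\deff(n)\to1\) almost surely as \(n\to\infty\) through the integers.
\end{corollary}

\begin{proof}
The inequality follows from \eqref{eq:main-var} and \eqref{eq:df-bounds}. If \(\Cov(\theta)\) has finite rank, project the data onto the affine hull of the prior and apply Proposition~\ref{prop:limit}. Otherwise, project onto \(d\) eigenvectors with positive eigenvalues. Data processing and Proposition~\ref{prop:limit} give \(\liminf\deff(n)\ge d\) for every \(d\), so \(I_n/\log n\to\infty\). Theorem~\ref{thm:tails} with \(x=2\log n\) and the Borel--Cantelli lemma give \(|K_n-I_n|\le C(\sqrt{I_n\log n}+\log n)=o(I_n)\) for all large \(n\), almost surely.
\end{proof}

The covariance spectrum gives explicit rates through \eqref{eq:df-bounds}. If \(a_j=O(j^{-q})\) with \(q>1\), then \(\Var\hdeff(n)=O(n^{1/q}/\log^2n)\). If \(a_j=O(e^{-bj^\beta})\) with \(b,\beta>0\), then \(\Var\hdeff(n)=O\{(\log n)^{1/\beta-2}\}\). For \(\beta>1/2\), one data set therefore determines even a diverging effective dimension with vanishing absolute error.

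\section{Perturbed priors and scale mixtures}
\label{sec:beyond}

\subsection{Perturbations of a log-concave prior}

The conclusions extend to any prior at finite divergence from a log-concave one, including multimodal priors.

\begin{proposition}[Sensitivity to the prior]
\label{prop:sensitivity}
Let \(\Pi\) be log-concave, and let \(\Pi'\) be any prior with \(\kappa=\KL(\Pi'\|\Pi)<\infty\). Use primes for quantities and expectations under \(\Pi'\). Then
\[
|I_n'-I_n|\le C\bigl(\sqrt{D_n\kappa}+\kappa\bigr),\qquad
\E'|K_n'-I_n|\le C\bigl\{\sqrt{D_n(1+\kappa)}+1+\kappa\bigr\}.
\]
\end{proposition}

\begin{proof}
The divergence between the two joint laws is \(\kappa\), so \(\E'f\le\kappa+\log\E e^f\). Take \(f=\pm s(\imath_n-I_n)\) and \(f=s|\imath_n-I_n|\), apply Theorem~\ref{thm:tails}, and optimize over \(0<s\le s_0\). This bounds \(|\E'\imath_n-I_n|\) and \(\E'|\imath_n-I_n|\) by the two right sides in the statement.

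Let \(\lambda=\log(dP_Y'/dP_Y)\) be the log ratio of the marginal laws of the data. Then \(\imath_n'=\imath_n-\lambda(Y)\). Data processing gives \(0\le\E'\lambda(Y)\le\kappa\), and hence \(\E'|\lambda(Y)|\le\kappa+2/e\). The claims follow from \(I_n'=\E'\imath_n'\) and \(K_n'=\E'(\imath_n'\mid Y)\).
\end{proof}

\subsection{Latent scales}

Suppose that \(\theta\) is log-concave conditionally on a latent variable \(L\), with \((L,\theta)\) independent of the noise. This includes all global--local Gaussian scale mixtures. \citet{banerjee} splits the mutual information as \(I(L;Y)+I(\theta;Y\mid L)\). The following result is the counterpart for one data set. Write \(K_n(\ell)\), \(I_n(\ell)\) and \(D_n(\ell)\) for the quantities attached to the conditional prior given \(L=\ell\).

\begin{proposition}[Realized information in a hierarchy]
\label{prop:hierarchy}
If \(I_n<\infty\), then
\[
K_n=\KL(P_{L\mid Y}\|P_L)+\E\{I_n(L)\mid Y\}+\Delta_n,
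\]
where \(\E\Delta_n=0\) and \(\E\Delta_n^2\le\E D_n(L)\le2I_n\).
\end{proposition}

\begin{proof}
The likelihood depends only on \(\theta\), so \(K_n\) is also the posterior-to-prior divergence of the pair \((L,\theta)\). The chain rule gives \(K_n=\KL(P_{L\mid Y}\|P_L)+\E\{K_n(L)\mid Y\}\). Thus \(\Delta_n=\E\{K_n(L)-I_n(L)\mid Y\}\). Apply Jensen's inequality, and then \eqref{eq:main-var} and \eqref{eq:df-bounds} conditionally on \(L\).
\end{proof}

Any fluctuation larger than \(\sqrt{I_n}\) must therefore come from the posterior of the latent scales. Such fluctuations do occur. Let \(\tau\) be uniform on \(\{1,2\}\), and let \(\theta_j\mid\tau\sim N(0,\tau^2j^{-q})\) independently, with \(q>1\). By \citet[Corollary~2]{banerjee},
\[
2I_n(\tau)\sim\pi\csc(\pi/q)\,(n\tau^2)^{1/q}.
\]
The first term in Proposition~\ref{prop:hierarchy} is at most \(\log2\). By the law of large numbers, \(\tau\) is almost surely a function of \(\theta\), so its posterior is consistent by martingale convergence. It follows that
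\[
\frac{\hdeff(n)}{\deff(n)}\longrightarrow\frac{\tau^{2/q}}{\E\tau^{2/q}}\qquad\text{in }L^2.
\]
The limit is not constant. Corollary~\ref{cor:consistency} thus fails for a mixture of two Gaussian priors, and no bound \(\Var K_n\le CD_n\) holds for all priors. In this example one data set reveals the effective dimension of the component that generated it.

\section{Open problems and future directions}
\label{sec:open}

The constant in Theorem~\ref{thm:main} is optimal, but we have not determined the best upper constant in Theorem~\ref{thm:density}. It lies between \(3/2\) and \(2\). The constants in Theorem~\ref{thm:tails} have not been optimized either.

Both steps of the main proof use Gaussian noise. It is natural to ask whether a bound free of the ambient dimension holds for other log-concave error laws, or for the information about a parameter of interest in the presence of nuisance parameters.

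Finally, the guarantees here hold when the parameter is drawn from the prior. For a fixed true parameter, the realized information also reflects the distance of that parameter from the typical set of the prior. Separating this effect from information growth could turn Corollary~\ref{cor:interval} into a calibrated check for conflict between prior and data in infinite-dimensional models.

\end{document}
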